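# ALMOST SURE CONVERGENCE OF REGRESSION ESTIMATES WITH IRREGULAR RADIAL WEIGHTS: SHARP CONDITIONS ON THE DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $m_n(x)=\sum_iW_{ni}(x)Y_i$ estimate $m(x)=E(Y|X=x)$ from an iid. sample in $R^d\times R^1$, with probability weights that depend on the sample only through the Euclidean distances $\|X_i-x\|$. The known theorems for measurable $m$ require the weights to be monotone or evenly spread. We show that no such requirement is needed if $d\ge2$ and $X$ has a density in $L^p$, $p>d/(d-1)$. In this case $m_n(X)\to m(X)$ a.s. for all bounded $Y$ if and only if the weights are local and average out random signs. For $Y\in L^q$, $1<q<\infty$, and weights of size $O(n^{-1/q})$ with shrinking support, convergence holds when $(1-1/p)(1-1/q)>1/d$. Both ranges of exponents are best possible. For nonrandom weights attached to the ranks and bounded $Y$, we also find necessary and sufficient conditions for convergence in probability, valid for every density, dimension and norm.

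## § 1. The main results

Consider iid. random vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $R^d\times R^1$ with $E|Y|<\infty$. Let $\mu$ be the law of $X$, and put

$$m(x)=E(Y|X=x),\qquad m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i .$$

We assume throughout that

$$W_{ni}(x)\ge0,\qquad \sum_{i=1}^nW_{ni}(x)=1. \tag{1}$$

Write $D_i=\|X_i-x\|$, and arrange the indices so that $D_{R_1}\le\dots\le D_{R_n}$, the smaller index coming first in a tie. The norm is Euclidean unless otherwise stated, and $B(x,r)$ is the closed ball.

Call the weights *radial* if each $W_{ni}(x)$ is a Borel function of $(x,D_1,\dots,D_n)$. Examples are kernel weights with a radial kernel, and *rank weights* $W_{nR_i}(x)=v_{ni}$, where the $v_{ni}$ are constants. We ask which radial weights give

$$\lim_{n\to\infty}m_n(X)=m(X),\quad\text{a.s.} \tag{2}$$

Chen [1] proved (2) for bounded $Y$, any $\mu$, and weights that need not be radial, under two hypotheses. The first is that, for some $k=k_n$ with $k/n\to0$ and $k/\log n\to\infty$,

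$$\sum_{i\le k}W_{nR_i}^2(X)=o(1/\log n),\qquad \sum_{i>k}W_{nR_i}(X)\to0,\quad\text{a.s.} \tag{3}$$

The second is that the weights are evenly spread:

$$\lim_{\varepsilon\to0}\ \sup_n\ \max_{\#I\le\varepsilon k}\ \sum_{i\in I}W_{ni}(X)=0,\quad\text{a.s.} \tag{4}$$

Condition (3) controls the noise and keeps the estimate local. Condition (4) serves to compare the estimate with averages over balls. We determine when (4) is really needed.

For $1\le s\le d$ and $1\le p\le\infty$, write $\mu\in\mathcal D(s,p)$ if $\mu$ has a density $f\in L^p_{\rm loc}(\lambda)$ with respect to $\lambda=\nu\times\mathrm{Leb}_s$, where $\nu$ is some locally finite Borel measure on $R^{d-s}$. For $s=d$ this means an ordinary density in $L^p_{\rm loc}$. The class $\mathcal D(2,\infty)$ contains every design in which the last two coordinates have a bounded conditional density given the others. The other coordinates may be discrete or singular.

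**Theorem 1.** *Let $\mu\in\mathcal D(s,p)$ with $s\ge2$ and $p>s/(s-1)$, and let the weights be radial. Then (2) holds for every bounded $Y$ if and only if*

$$\sum_iW_{ni}(X)\,I(\|X_i-X\|>\varepsilon)\to0,\quad\text{a.s., for every }\varepsilon>0, \tag{5}$$

$$\sum_iW_{ni}(X)\,e_i\to0,\quad\text{a.s.}, \tag{6}$$

*where the $e_i$ are iid. symmetric signs independent of $X,X_1,X_2,\dots$.*

Condition (3) implies (5), because $D_{R_k}\to0$ a.s. for $x$ in the support of $\mu$. It implies (6) by Hoeffding's inequality and the Borel–Cantelli lemma. Thus, for these designs and radial weights, (4) can be deleted from Chen's theorem.

**Theorem 2.** *Let $1<q<\infty$, $E|Y|^q<\infty$ and $\mu\in\mathcal D(s,p)$, where*

$$\Big(1-\frac1p\Big)\Big(1-\frac1q\Big)>\frac1s . \tag{7}$$

*Then (2) holds for all radial weights such that*

$$\max_iW_{ni}(X)=O(n^{-1/q}),\qquad \max\{\|X_i-X\|:W_{ni}(X)>0\}\to0,\quad\text{a.s.} \tag{8}$$

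For $q=\infty$, (7) is the hypothesis of Theorem 1. The next result shows that (7) cannot be relaxed, even to equality.

**Theorem 3.** *Let $d\ge1$, $1\le p,q\le\infty$ and $(1-1/p)(1-1/q)\le1/d$. Let $v_{ni}=1/l_n$ for $k_n-l_n<i\le k_n$, and $v_{ni}=0$ otherwise, where $1\le l_n\le k_n\le n$ and*

$$l_n\to\infty,\qquad l_n/k_n\to0,\qquad k_n/n\to0,\qquad k_{n+1}/k_n\to1 . \tag{9}$$

*Then there are a density $f\in L^p$ on $[0,1]^d$ and a response $Y=m(X)\in L^q$ such that*

$$P(m(X)=0)\ge\tfrac23,\qquad \limsup_{n\to\infty}m_n(X)\ge\tfrac14,\quad\text{a.s.}$$

For $q>1$, take $k_n=\lfloor n^a\rfloor$ and $l_n=\lfloor n^b\rfloor$ with $1/q<b<a<1$. These weights satisfy (3), (8) and (9). Adjoining constant coordinates shows that (7) is sharp for each $s\le d$. In particular, (4) cannot be deleted on the line, even for a uniform design.

Individual densities can also be classified. Let $A_rh(x)$ be the mean of $h$ over the sphere of radius $r$ about $x$.

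**Theorem 4.** *Let $d\ge2$ and let $X$ have a density $f$. Conditions (5) and (6) imply (2), for all radial weights and all bounded $Y$, if and only if*

$$\operatorname*{ess\,lim}_{r\to0}A_rf(x)=f(x)\quad\text{for }\mu\text{-almost all }x. \tag{10}$$

For rank weights and weaker modes of convergence, every density is admissible.

**Theorem 5.** *Let $d\ge1$, let $\|\cdot\|$ be any norm, let $X$ have any density, and use rank weights.*

(a) *$m_n(X)\to m(X)$ in probability for every bounded $Y$ if and only if*

$$\max_iv_{ni}\to0,\qquad \sum_{i>\varepsilon n}v_{ni}\to0\quad\text{for every }\varepsilon>0. \tag{11}$$

(b) *If $\max_iv_{ni}\to0$ and $\sum_{i>k_n}v_{ni}\to0$ for some $k_n=o(n/\log n)$, then $\int|m_n-m|\,d\mu\to0$ a.s. for every bounded $Y$.*

(c) *Suppose that $d\ge2$ and the norm is Euclidean. If $\max_iv_{ni}\to0$ and $v_{ni}=0$ for $i>k_n$, where $k_n=o(n)$, then $m_n(X)\to m(X)$ in probability whenever $E|Y|<\infty$.*

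The earlier theorems known to us that allow a merely measurable $m$ restrict the shape of nearest neighbor weights. Stone [2] takes them nonincreasing. Devroye [3] bounds them by a multiple of $1/k$, and (4) is Chen's weakening of that bound. Necessary conditions such as (11), and converses for weights of regular shape, are treated in [4] and [5]. For equal weights, the analogue of Theorem 5(b) is in [6] and a strong law for integrable $Y$ is in [7]; see [8] for a recent account.

Those results need no density, whereas ours restrict the design. By Theorem 3, some restriction is unavoidable for (2) once (4) is removed. Our method is to condition on all the distances, which places each neighbor on a sphere. We then use the spherical maximal theorem of Stein [9] and Bourgain [10] in place of differentiation over balls. Theorem 5 rests on an inequality of Stone's type for a single rank, with a constant independent of the rank (Lemma 4).

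**Remark 1.** The sufficiency part of Theorem 1, and Theorem 2, hold with the same proofs for signed weights satisfying $\sum_iW_{ni}(X)\to1$ and $\sup_n\sum_i|W_{ni}(X)|<\infty$ a.s. One then reads $|W_{ni}|$ for $W_{ni}$ in (5) and (8).

## § 2. First part of the proof: Theorems 1, 2 and 4

**Lemma 1.** *Let $s\ge2$ and $t>s/(s-1)$. For continuous $h$ with compact support in $R^s$,*

$$\big\|\sup_{r>0}|A_rh|\big\|_t\le C_{s,t}\|h\|_t .$$

This is due to Stein [9] for $s\ge3$ and to Bourgain [10] for $s=2$. By monotone convergence it extends to lower semicontinuous $h\ge0$.

Let $\lambda=\nu\times\mathrm{Leb}_s$ with $s\ge2$, and let $x=(u,v)$ with $u$ in the support of $\nu$. For $\|u'-u\|<r$ put $\rho=(r^2-\|u'-u\|^2)^{1/2}$, and define

$$N(u,r)=\int_{\|u'-u\|<r}\rho^{s-2}\,\nu(du'),$$

$$T_rh(x)=\frac1{N(u,r)}\int_{\|u'-u\|<r}\rho^{s-2}\,A_\rho[h(u',\cdot)](v)\,\nu(du').$$

When $s=d$ we have $T_r=A_r$. Polar coordinates in $R^s$ and the relation $\rho\,d\rho=r\,dr$ give, for Borel $h,\varphi\ge0$,

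$$\int h(y)\varphi(\|y-x\|)\,\lambda(dy)=c_s\int_0^\infty\varphi(r)\,T_rh(x)\,rN(u,r)\,dr .$$

Hence, if $d\mu=f\,d\lambda$, the variable $D_1$ has a density, and for $g\in L^1(\mu)$

$$\bar g(x,r):=\frac{T_r(fg)(x)}{T_rf(x)}\quad\text{is a version of}\quad E(g(X_1)\mid D_1=r). \tag{12}$$

**Lemma 2.** *Let $s/(s-1)<t<\infty$. For every Borel $h\in L^t_{\rm loc}(\lambda)$ we have $T_rh\to h$, $\lambda$-a.e., as $r\to0$. Consequently, if $f$ and $fg$ belong to $L^t_{\rm loc}(\lambda)$, then*

$$\lim_{r\to0}\bar g(x,r)=g(x)\quad\text{for }\mu\text{-almost all }x. \tag{13}$$

*Proof.* Since $s\ge2$, the weight $\rho^{s-2}$ is a nonincreasing function of $\|u'-u\|$. The average in $u'$ is therefore a mixture of $\nu$-averages over balls centered at $u$. It follows that

$$\sup_r|T_rh|\le M_\nu S|h|,$$

where $S$ is the spherical maximal operator in $v$ and $M_\nu$ is the centered maximal operator of $\nu$ in $u$. The operator $M_\nu$ is bounded on $L^t(\nu)$ for every locally finite $\nu$ and $t>1$ ([11], Theorem 2.19). By Lemma 1 and Fubini's theorem, $\|M_\nu Sh\|_t\le C\|h\|_t$ for lower semicontinuous $h\ge0$.

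The assertion is local, so assume $h\in L^t(\lambda)$. Given $\varepsilon>0$, choose a continuous $h_0$ with compact support and a lower semicontinuous $h_1\ge|h-h_0|$ with $\|h_1\|_t<\varepsilon$. Since $T_rh_0\to h_0$,

$$\limsup_{r\to0}|T_rh-h|\le M_\nu Sh_1+h_1 .$$

The right side has norm at most $(C+1)\varepsilon$, which proves the first assertion. Then (13) follows from (12), because $f>0$ holds $\mu$-a.e. ∎

**Proof of Theorem 1.** Suppose that (2) holds for all bounded $Y$. Taking $Y=I(X\in B)$, for the countably many balls $B$ with rational center and radius, gives (5). Taking for $Y$ a sign independent of $X$ gives (6).

Conversely, assume (5), (6) and $|Y|\le M$. By Fubini's theorem and Lemma 2, it suffices to consider a fixed $x$ at which (5) and (6) hold a.s. and (13) holds for $g=m$. Put $Z_i=Y_i-\bar m(x,D_i)$. Then

$$m_n(x)-m(x)=\sum_iW_{ni}(x)\,[\bar m(x,D_i)-m(x)]+\sum_iW_{ni}(x)Z_i=:J_{1n}+J_{2n}. \tag{14}$$

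For every $\varepsilon>0$ we have, almost surely,

$$|J_{1n}|\le\operatorname*{ess\,sup}_{0<r\le\varepsilon}|\bar m(x,r)-m(x)|+2M\sum_iW_{ni}(x)I(D_i>\varepsilon). \tag{15}$$

Thus $J_{1n}\to0$ a.s.

Now condition on the whole sequence $\mathbf D=(D_1,D_2,\dots)$. The weights become constants, and the $Z_i$ are independent, centered and bounded by $2M$. For such a variable and any convex $\varphi$, we have $E\varphi(Z_i)\le E\varphi(2Me_i)$. Apply this to one coordinate at a time, first with the supremum below restricted to finitely many $n$. We obtain

$$E\Big(\sup_{n\ge N}|J_{2n}|\ \Big|\ \mathbf D\Big)\le2M\,E\Big(\sup_{n\ge N}\Big|\sum_iW_{ni}(x)e_i\Big|\ \Big|\ \mathbf D\Big).$$

By (6) and dominated convergence, the right side tends to zero as $N\to\infty$. Hence $J_{2n}\to0$ a.s. ∎

**Proof of Theorem 2.** Condition (7) forces $s\ge2$. Choose $a$ with $1<a<\min(q,2)$ and $(1-1/p)(1-a/q)>1/s$. Let $g(y)=E(|Y|^a\mid X=y)$, so that $g\in L^{q/a}(\mu)$. Hölder's inequality, applied to $fg=(gf^{a/q})f^{1-a/q}$, gives $fg\in L^t_{\rm loc}(\lambda)$ with

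$$\frac1t=\frac aq+\frac1p\Big(1-\frac aq\Big)<1-\frac1s .$$

Also $t\le p$ and $|m|\le1+g$. So (13) holds for both $g$ and $m$.

Fix an $x$ at which these two limits hold and (8) holds a.s., and condition on $\mathbf D$. In (14), $J_{1n}\to0$ by (8) and (13). There are finite $b,c>0$ such that, for large $n$,

$$W_{ni}\le cn^{-1/q},\qquad E(|Y_i|^a\mid\mathbf D)\le b\quad\text{whenever }W_{ni}>0 .$$

For $\delta>0$ put $Y_{ni}=Y_iI(|Y_i|\le\delta n^{1/q})$. Since $E|Y|^q<\infty$, we have $\max_{i\le n}|Y_i|=o(n^{1/q})$ a.s. Thus eventually $Y_{ni}=Y_i$ for all $i\le n$. Moreover,

$$\sum_iW_{ni}E(|Y_i-Y_{ni}|\mid\mathbf D)\le b(\delta n^{1/q})^{1-a}\to0 .$$

Therefore $J_{2n}-S_n\to0$ a.s., where $S_n=\sum_iW_{ni}[Y_{ni}-E(Y_{ni}|\mathbf D)]$.

The terms of $S_n$ are independent, centered and bounded by $2c\delta$. Their variances sum to at most $V_n=bc\,\delta^{2-a}n^{-(a-1)/q}$. Bennett's inequality [12] gives

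$$P(|S_n|>\varepsilon\mid\mathbf D)\le2\Big(\frac{eV_n}{2c\delta\varepsilon}\Big)^{\varepsilon/(2c\delta)} .$$

This is summable when $\delta<\varepsilon(a-1)/(2cq)$. Hence $\limsup|J_{2n}|\le\varepsilon$ a.s. for every $\varepsilon>0$. ∎

**Proof of Theorem 4.** For an integer $K$ let $E_K=\{f>K\}$. Let $g$ be a bounded Borel function. By Lemma 2, for almost all $x\notin E_K$,

$$A_r(fg\,I_{E_K^c})(x)\to f(x)g(x). \tag{16}$$

Taking $g=1$, we see that at such $x$ the relation in (10) is equivalent to

$$\operatorname*{ess\,lim}_{r\to0}A_r(fI_{E_K})(x)=0. \tag{17}$$

Suppose that (10) holds. Since $K$ is arbitrary, (16) and (17) give $\operatorname{ess\,lim}_{r\to0}\bar m(x,r)=m(x)$ for $\mu$-almost all $x$. This is all that (15) requires, so the proof of Theorem 1 applies.

Suppose that (10) fails. Then, for some $K$, (17) fails on a subset of $E_K^c$ of positive $\mu$-measure. Take $Y=m(X)=I(X\in E_K)$. By (12) and (16), there are $\eta>0$ and a Borel set $H\subset E_K^c$ with $\mu(H)>0$ such that

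$$P(\bar m(x,D_1)>\eta,\ D_1<\varepsilon)>0\quad\text{for all }x\in H,\ \varepsilon>0 .$$

For $x\in H$, give equal weight to the $\lfloor\sqrt n\rfloor$ nearest points among those with $\bar m(x,D_i)>\eta$. If there are too few of these, or if $x\notin H$, use the $\lfloor\sqrt n\rfloor$ nearest points of the whole sample.

These weights are radial. They satisfy (5) by the law of large numbers and (6) by Hoeffding's inequality. As before, $J_{2n}\to0$ a.s. Hence $\liminf m_n(x)\ge\eta$ a.s. for $x\in H$, while $m(x)=0$ there. ∎

## § 3. Second part of the proof: Theorem 3

Put $\tau=d/(d-1)$ for $d\ge2$, and $\tau=1$ for $d=1$. For $d\ge2$ the following lemma is a periodic form of Stein's example [9], which shows that Lemma 1 fails at the endpoint.

**Lemma 3.** *For every $\varepsilon>0$ there are $\delta\in(0,1)$ and a bounded $Z^d$-periodic Borel function $\psi$, with values in $\{0\}\cup[1,\infty)$, such that:*

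(i) *$\int_{[0,1]^d}\psi^\tau<\varepsilon$;*

(ii) *for every $x$ there is $r\in[1,1+2\sqrt d]$ with $A_{r'}\psi(x)\ge1/2$ for all $r'\in[r,r+\delta]$.*

*For $d=1$, $\psi$ is an indicator.*

*Proof.* Given $x$, take a lattice point $z$ with $r=\|x-z\|\in[1,1+2\sqrt d]$. Each sphere in (ii) passes within $\delta$ of $z$. For $d=1$, let $\psi$ be the indicator of the closed $\delta$-neighborhood of $Z$, with $\delta$ small.

For $d\ge2$, let $\psi$ be the periodic extension of

$$\frac KN\sum_{j=J+1}^{J+N}2^{j(d-1)}\,I(2^{-j-1}<\|y\|\le2^{-j}),$$

and put $\delta=2^{-J-N-3}$. A sphere in (ii) meets the $j$-th annulus about $z$ in a set of normalized surface measure at least $c_d2^{-j(d-1)}$. So (ii) holds with $K=1/c_d$. Since $(d-1)\tau=d$, the integral in (i) is at most $C_dN^{1-\tau}$. Choose $N$ so that this is less than $\varepsilon$. Then choose $J\ge1$ so that all nonzero values of $\psi$ are at least 1. ∎

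**The family of distributions.** If $d\ge2$, we may increase $p$ and $q$ until $(1-1/p)(1-1/q)=1/d$. Then $p\ge\tau$, and we put $\alpha=\tau/p\in[0,1]$. For $q<\infty$ the equality reads $q(1-\alpha)+\alpha=\tau$, and for $q=\infty$ it gives $\alpha=1$. If $d=1$, put $\alpha=0$.

Let $\Psi$ be a function on $[0,1]^d$ with values in $\{0\}\cup[1,\infty)$ and $\int\Psi^\tau\le1/3$. For $d=1$ let it be an indicator. Denote by $P_\Psi$ the law of $(X,Y)$ given by

$$f=c\max(1,\Psi)^\alpha,\qquad Y=m(X),\qquad m=\Psi/\max(1,\Psi)^\alpha ,$$

where $c\in[3/4,1]$ is the normalizing constant. By the choice of $\alpha$, we have $f\in L^p$ and $Y\in L^q$. Also $P_\Psi(m(X)\ne0)\le\int\Psi\le1/3$. Since $fm=c\Psi$ and $f\le c(1+\Psi)$, formula (12) gives

$$\bar m(x,r)\ge\frac{A_r\Psi(x)}{1+A_r\Psi(x)} \tag{18}$$

for every sphere contained in the cube.

**The inductive step.** We construct bounded functions $\psi_j$ and integers $1=N_0<N_1<\cdots$. With $\Psi_j=\max_{i\le j}\psi_i$, they will satisfy

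$$\int_{[0,1]^d}\psi_j^\tau\le\frac{4^{-j}}{N_{j-1}},\qquad P_{\Psi_j}\Big(\max_{j\le n\le N_j}m_n(X)\ge\tfrac14\Big)\ge1-2^{-j}. \tag{19}$$

Suppose that the first $j-1$ steps are done. Take $\psi,\delta$ from Lemma 3 with $\varepsilon=4^{-j}/N_{j-1}$, and put $\psi_j(y)=\psi(Ly)$ for a large integer $L$. The first inequality in (19) holds for every $L$. Under $P_{\Psi_j}$ we have $3/4\le f\le b$ and $0\le m\le b$ on the cube, with $b$ independent of $L$.

Consider the points $x$ at distance more than $(2+2\sqrt d)/L$ from the boundary. Their probability tends to 1 as $L\to\infty$. By Lemma 3 and (18), each has a radius $r=r(x)\in[1/L,(1+2\sqrt d)/L]$ such that

$$\bar m(x,r')\ge\tfrac13\quad\text{for } r\le r'\le r+\delta/L . \tag{20}$$

Put $F(r')=\mu(B(x,r'))$. The bounds on $f$ give positive constants $c_1,c_2,\eta$, independent of $x$ and $L$, with

$$c_1L^{-d}\le F(r)\le c_2L^{-d},\qquad F(r+\delta/L)\ge(1+3\eta)F(r).$$

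Let $u_n=k_n/n$, and let $n(x)$ be the last $n$ with $u_n\ge(1+\eta)F(r)$. For each large $L$, $n(x)$ is defined and bounded in $x$. It tends to infinity with $L$, uniformly in $x$. Since $u_{n+1}/u_n\to1$, for large $L$ we have

$$(1+\eta)F(r)\le u_{n(x)}\le(1+2\eta)F(r).$$

The variables $F(D_{R_i})$ are uniform order statistics. By (9), $F(D_{R_i})/u_n\to1$ in probability for $i=k_n-l_n+1$ and for $i=k_n$. Hence, at time $n=n(x)$, all the distances that receive weight lie in $[r,r+\delta/L]$, with probability tending to 1 as $L\to\infty$, uniformly in $x$.

On this event, the conditional mean of $m_n(x)$ given the distances is at least $1/3$, by (20). Its conditional variance is at most $b^2/l_n$. Chebyshev's inequality now gives the second inequality in (19), once $L$ is large and $N_j>N_{j-1}$ exceeds all the $n(x)$.

**Passage to the limit.** Let $\Psi=\sup_j\psi_j$, so that $\int\Psi^\tau\le1/3$. Before normalization, the laws $P_\Psi$ and $P_{\Psi_j}$ agree outside $\{\Psi\ne\Psi_j\}$. Each gives that set mass at most $\sum_{i>j}\int\psi_i\le4^{-j}/(3N_j)$. Their total variation distance is therefore at most $4^{-j}/N_j$.

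The event in (19) involves only $N_j+1$ observations. Consequently

$$P_\Psi\Big(\sup_{n\ge j}m_n(X)\ge\tfrac14\Big)\ge1-2^{-j}-2\cdot4^{-j}.$$

Letting $j\to\infty$ proves Theorem 3. ∎

**Remark 2.** The curvature of the Euclidean sphere is essential in Theorem 1. For the maximum norm, let $\psi$ be the indicator of $\{\operatorname{dist}(y_1,Z)\le\delta\}$. For the $\ell_1$ norm, use $y_1+\dots+y_d$ in place of $y_1$. A whole face of the sphere then fits into the support of $\psi$, so Lemma 3 holds with $2^{-d}$ in place of $1/2$. The argument above, with $\alpha=0$ and smaller constants, shows that for these two norms the weights (9) can fail in every dimension, with $X$ uniform on the cube and $Y\in\{0,1\}$.

## § 4. Third part of the proof: Theorem 5

The norm is now arbitrary, and $f$ is the Lebesgue density of $X$. Let $\sigma$ be the symmetric probability measure on the unit sphere $S$ for which $dx=\omega t^{d-1}dt\,\sigma(d\xi)$ in the coordinates $x=t\xi$. The means $A_r$ are taken with respect to $\sigma$. Put

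$$C(\theta)=\{\xi\in S:\|\xi-\theta\|\le1/2\}.$$

By compactness there is $\gamma\in(0,1/4]$ with $\sigma(C(\theta))\ge2\gamma$ for all $\theta\in S$.

For $K>1$ let $H_K=\{1/K\le f\le K\}$. Let $\Gamma_K$ be the set of pairs $(x,y)$, written as $x=y+t\theta$ with $t>0$ and $\theta\in S$, such that

$$f(x)\le K,\qquad \int_{C(\theta)}f(x+t\xi)\,\sigma(d\xi)\ge\gamma/K .$$

The second condition says that the sphere about $x$ through $y$ carries some density on the side opposite to $y$. In Lemmas 4 and 5 the ranks are taken at the point $X$.

**Lemma 4.** *For all $1\le i\le n$ and all Borel $g\ge0$,*

$$E\big[g(X_{R_i},Y_{R_i})\,I((X,X_{R_i})\in\Gamma_K)\big]\le\gamma^{-1}K^2\,Eg(X,Y).$$

*Proof.* Let $\beta(u)=n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$, which is a probability density on $[0,1]$. Ties have probability zero. Conditioning on the observation that has rank $i$, we see that it suffices to prove, for every $y$,

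$$\int_{\{x:(x,y)\in\Gamma_K\}}\beta\big(\mu(B(x,\|x-y\|))\big)f(x)\,dx\le K^2/\gamma . \tag{21}$$

Fix $\theta\in S$ and put $F_\theta(t)=\mu(B(y+t\theta,t))$. These balls increase with $t$, being dilates about $y$ of a convex body that contains $y$. For $\xi\in S$ let $\xi^*$ be the linear functional of norm one with $\xi^*(\xi)=1$; it is unique for $\sigma$-almost all $\xi$. In the coordinates $y+t(\theta+\xi)$ the volume element is $\omega t^{d-1}(1+\xi^*(\theta))\,dt\,\sigma(d\xi)$. Hence $F_\theta$ is absolutely continuous, and for almost all $t$

$$F_\theta'(t)=\omega t^{d-1}\int_Sf(y+t\theta+t\xi)\,(1+\xi^*(\theta))\,\sigma(d\xi).$$

The factor $1+\xi^*(\theta)$ is nonnegative on $S$ and at least 1 on $C(\theta)$. Therefore, for almost all $t$ with $(y+t\theta,y)\in\Gamma_K$,

$$\omega t^{d-1}f(y+t\theta)\le\gamma^{-1}K^2F_\theta'(t).$$

In polar coordinates about $y$, the left side of (21) is thus at most

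$$\gamma^{-1}K^2\int_S\int_0^\infty\beta(F_\theta(t))F_\theta'(t)\,dt\,\sigma(d\theta)\le\gamma^{-1}K^2 .\qquad∎$$

The nesting of tangent balls used here is familiar from the geometry of Voronoi cells and Brillouin zones. We next deal with the pairs outside $\Gamma_K$.

**Lemma 5.** *For every $\varepsilon>0$ there are $C<\infty$ and $u_0>0$ such that*

$$Eg(X_{R_i})\le C\int g\,d\mu+\varepsilon$$

*for all $n$, all $i\le u_0n$ and all Borel $g$ with $0\le g\le1$.*

*Proof.* Choose $K$ so that $H=H_K$ has $\mu(H)>1-\varepsilon/3$. For $0<u<1$ let

$$r_u(x)=\min\{r:\mu(B(x,r))\ge u\}.$$

This function is 1-Lipschitz in $x$, hence differentiable almost everywhere. Where it is differentiable, put $J(\xi)=1+\nabla r_u(x)\cdot\xi$ for $\xi\in S$. Then

$$J\ge0,\qquad J(\xi)+J(-\xi)=2,\qquad |J(\xi)-J(\xi')|\le\|\xi-\xi'\|. \tag{22}$$

On each line parallel to $\xi$, the map $x\mapsto x+r_u(x)\xi$ is Lipschitz and nondecreasing, with derivative $J(\xi)$. Hence, for Borel $\varphi\ge0$,

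$$\int\varphi(x+r_u(x)\xi)\,J(\xi)\,dx\le\int\varphi(x)\,dx . \tag{23}$$

Call $(x,u)$ *good* if $x\in H$, $r_u$ is differentiable at $x$, and

$$\sigma\{\xi:J(\xi)\ge1/2,\ x+r_u(x)\xi\notin H\}\le\gamma .$$

Take a compact $H_0\subset H\cap\operatorname{supp}\mu$ and an open $O\supset H$ with $\mathrm{Leb}(O\setminus H_0)<\eta$. By Dini's theorem, $r_u\to0$ uniformly on $H_0$ as $u\to0$. So there is $u_1>0$ such that $x+r_u(x)\xi\in O$ for all $u\le u_1$, $x\in H_0$ and $\xi\in S$. Apply (23) to the indicator of $O\setminus H$, integrate in $\xi$, and use Markov's inequality. For $u\le u_1$ this gives

$$\mu\{x:(x,u)\text{ is not good}\}\le\varepsilon/3+K\eta+2K\eta/\gamma\le2\varepsilon/3,$$

provided that $\eta$ was chosen small enough.

The variable $U=\mu(B(X,\|X_{R_i}-X\|))$ is independent of $X$ and has mean $i/(n+1)$. Put $u_0=\varepsilon u_1/3$. For $i\le u_0n$ we have $P(U>u_1)\le\varepsilon/3$, so $(X,U)$ is good with probability at least $1-\varepsilon$.

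Given $(X,U)=(x,u)$, we have $X_{R_i}=x+r\Xi$, where $r=r_u(x)$ and $\Xi$ has density $f(x+r\xi)/A_rf(x)$ with respect to $\sigma$. We split the good event into two cases.

1. $J(\Xi)\ge1$. By (22), $\sigma\{J\ge1\}\ge1/2$. At a good pair, therefore, $A_rf(x)\ge(1/2-\gamma)/K\ge1/(4K)$. For each $u$, the contribution of this case to $Eg(X_{R_i})$ is at most
$$4K^2\int_S\int(gf)(x+r_u(x)\xi)\,J(\xi)\,dx\,\sigma(d\xi)\le4K^2\int g\,d\mu,$$
by (23).

2. $J(\Xi)<1$. Put $\theta=-\Xi$. By (22), $J\ge1/2$ on $C(\theta)$. At a good pair, $f(x+r\xi)\ge1/K$ therefore holds on a subset of $C(\theta)$ of measure at least $\gamma$. Thus $(X,X_{R_i})\in\Gamma_K$, and by Lemma 4 this case contributes at most $\gamma^{-1}K^2\int g\,d\mu$.

Adding the two contributions proves the lemma. ∎

**Proof of (a).** Assume (11) and $|Y|\le M$. Choose $k=k_n=o(n)$ with $\sum_{i>k}v_{ni}\to0$. Then $\|X_{R_k}-X\|\to0$ a.s. Let $\varphi$ be continuous with compact support and $|\varphi|\le M$. By uniform continuity and Lemma 5,

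$$\limsup_n\max_{i\le k}E|m(X_{R_i})-m(X)|\le(C+1)\int|m-\varphi|\,d\mu+2M\varepsilon .$$

Let $\varphi\to m$ in $L^1(\mu)$, and then let $\varepsilon\to0$. The left side is seen to be zero. Also

$$E\Big(\sum_iv_{ni}[Y_{R_i}-m(X_{R_i})]\Big)^2\le M^2\max_iv_{ni}\to0 .$$

Hence $E|m_n(X)-m(X)|\to0$.

Conversely, assume convergence for all bounded $Y$. A sign $Y$ independent of $X$ gives $\sum_iv_{ni}^2\to0$. Given $\varepsilon>0$, choose $\delta>0$ with $\mu(B(x,\delta))<\varepsilon/2$ for all $x$. Take $Y=I(X\in Q)$, for the sets $Q$ of a countable Borel partition with diameters less than $\delta$. This shows that the total weight in $B(X,\delta)$ tends to 1 in probability. With probability tending to 1, that ball contains fewer than $\varepsilon n$ sample points. This proves (11).

**Proof of (b).** We may assume $k=k_n\ge\sqrt n$ and $|Y|\le M$. Let

$$G=\{x:\|x\|\le K,\ f(x)\le K,\ \mu(B(x,r))\ge r^d/K\text{ for all }r\le1/K\}.$$

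By Lebesgue's differentiation theorem, $\mu(G)\to1$ as $K\to\infty$. Fix $K$ and put $\rho=(2Kk/n)^{1/d}$. For large $n$ and $x\in G$, the binomial tail bound gives $P(D_{R_k}>\rho)\le e^{-k/4}$. Hence $\mu\{x\in G:D_{R_k}>\rho\}\to0$ a.s. It therefore suffices to show that

$$\Delta_n=\int_G\Big|\sum_{i\le k}v_{ni}Y_{R_i}I(D_{R_i}\le\rho)-m(x)\Big|\,\mu(dx)\to0,\quad\text{a.s.}$$

By (a), $\Delta_n\to0$ in probability.

Let $\Delta_n'$ be the same functional of a sample whose size is Poisson with mean $n$. Missing terms count as zero. Ties may be broken lexicographically in $(X_i,Y_i)$, which almost surely does not change the integral.

Divide $R^d$ into cubes of side $\rho$. The parts of the Poisson sample in different cubes are independent, and only finitely many cubes affect $\Delta_n'$. Altering the part in a cube $Q$ changes $\Delta_n'$ by at most

$$c_Q=2M\mu\{x\in G:\operatorname{dist}(x,Q)\le\rho\}.$$

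Here $\max_Qc_Q=O(k/n)$ and $\sum_Qc_Q=O(1)$. The bounded differences inequality [13] gives, for fixed $\varepsilon>0$ and large $n$,

$$P(|\Delta_n'-E\Delta_n'|>\varepsilon)\le2\exp\Big(-2\varepsilon^2\Big/\sum_Qc_Q^2\Big)\le n^{-3}, \tag{24}$$

because $k=o(n/\log n)$.

The Poisson sample has size $n$ with probability at least $1/(3\sqrt n)$. Thus $P(\Delta_n'\le\varepsilon)\ge1/(6\sqrt n)$ for large $n$, and (24) forces $E\Delta_n'\le2\varepsilon$. Using (24) again,

$$P(\Delta_n>3\varepsilon)\le3\sqrt n\,P(\Delta_n'>3\varepsilon)\le3n^{-5/2}.$$

The Borel–Cantelli lemma gives (b).

**Proof of (c).** By Lemma 2 with $s=d$, $A_rI_{H_K}(x)\to1$ for almost all $x\in H_K$. For such $x$, every $y\ne x$ close enough to $x$ satisfies $(x,y)\in\Gamma_K$. Hence the event

$$\Omega_n=\{(X,X_{R_i})\in\Gamma_K\text{ for all }i\le k_n\}$$

has $\liminf P(\Omega_n)\ge\mu(H_K)$. By Lemma 4,

$$E\Big[I_{\Omega_n}\sum_iv_{ni}|Y_{R_i}|\,I(|Y_{R_i}|>M)\Big]\le\gamma^{-1}K^2\,E\big[|Y|I(|Y|>M)\big].$$

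Apply (a) to the bounded response $YI(|Y|\le M)$, and Markov's inequality to the remainder. We obtain

$$\limsup_nP(|m_n(X)-m(X)|>2\varepsilon)\le1-\mu(H_K)+\frac{1+\gamma^{-1}K^2}{\varepsilon}\,E\big[|Y|I(|Y|>M)\big].$$

Let $M\to\infty$ and then $K\to\infty$. This completes the proof of Theorem 5. ∎
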